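\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\At}{\widetilde A}
\newcommand{\Ph}{\widehat P}
\newcommand{\kh}{\widehat k}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MSE}{\mathrm{ScoreMSE}}
\newcommand{\DCH}{D_{\mathrm{CH}}}
\newcommand{\Dlin}{D_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
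\DeclareMathOperator{\kl}{kl}

\title{From Gradient Descent to Optimal Community Detection:\\
Sharp Thresholds for Link-Prediction Pretraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node embeddings are commonly pretrained by link prediction (LP) and then evaluated with a linear probe. In the stochastic block model (SBM), small LP risk is known to imply small probe error. That guarantee presupposes successful training, is polynomial rather than exponential, and is vacuous on sparse graphs. We analyze the whole pipeline on general $K$-community SBMs whose expected degree diverges at any rate. For norm-bounded free embeddings with weight decay and a fixed bilinear decoder, we prove that the cross-entropy LP loss has no spurious second-order stationary points, already in dimension $2K$. Gradient descent from a random start therefore converges to a global minimizer, and perturbed gradient descent comes close enough in polynomial time. With one label per community, a nearest-prototype rule on the trained embeddings attains the optimal Chernoff error exponent, and hence exact recovery down to the information-theoretic threshold. We also determine the exact error exponent of the best linear probe when the block logit matrix is nonsingular. Linear probes are optimal for the planted partition, but on other SBMs they need $\Omega(K)$ times the degree at which the same embeddings already determine every label. These results carry over to graph neural networks (GNNs) with a wide last layer. For narrow GNNs with a skip connection from spectral features, we prove consistency of every bounded second-order stationary point.
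\end{abstract}

\section{Introduction}

Graph autoencoders \citep{kipf2016} and many later pretraining methods learn node embeddings by predicting which pairs of nodes are linked. The recipe has two stages. A nonconvex link-prediction (LP) loss is minimized by gradient descent, and a simple classifier is then fitted to the frozen embeddings from a few labels.

\citet{chen2026} recently analyzed the second stage in the stochastic block model (SBM). They bound the error of a linear classifier by the LP excess risk. On dense graphs this gives error $\widetilde O(n^{-1/2})$, provided training makes the risk small. Among the problems they leave open are whether gradient-based training does so, what happens on sparse graphs, and how to reach the exponential rates of algorithms designed for the SBM. They also show that no argument through the average risk alone can give such rates. We ask the question behind all three problems: \textbf{does gradient descent on the LP loss produce embeddings that reveal the communities as well as the graph does, and can a linear probe read them off?}

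For the objective we study, the first answer is yes and the second is not always. Let $\Delta\to\infty$ be the scale of the expected degree, with $\Delta=o(n)$. The best misclassification rate achievable from the graph is $\exp(-(\DCH+o(1))\Delta)$, where $\DCH$ is the Chernoff--Hellinger divergence \citep{abbe2015,yun2016}. For the embeddings found by gradient descent we obtain, schematically,
\begin{equation}\label{eq:intro}
\err(\text{nearest prototype in cross-entropy})\le e^{-(\DCH-o(1))\Delta},\qquad
\err(\text{best linear probe})=e^{-(\Dlin+o(1))\Delta}.
\end{equation}
The constant $\Dlin\le\DCH$ is given by a separation problem in $\Real^K$. Sec.~\ref{sec:main} has the precise statements.

\paragraph{Contributions.} We prove the following.

\textbf{(1) Global convergence of LP training (Lemma~\ref{lem:landscape}, Thm.~\ref{thm:main} Part~I).}
Once the weight decay exceeds the noise level of the graph by a modest factor, every second-order stationary point is a global minimizer. Dimension $2K$ suffices, however poorly conditioned the logistic loss is. No spectral initialization is used.

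\textbf{(2) The optimal error exponent from one label per community (Thm.~\ref{thm:main} Part~II).}
Each node is assigned to the labeled node whose predicted edge probabilities are closest to its own in cross-entropy. This rule sees only the embeddings. It attains the Chernoff exponent for every diverging degree, with no assumption of assortativity, equal sizes, or full rank.

\textbf{(3) A sharp threshold for linear probes (Thm.~\ref{thm:linear}, Prop.~\ref{prop:examples}).}
We prove matching upper and lower bounds with exponent $\Dlin$. On the planted partition, the Mahalanobis rule of \citet{chen2026} is optimal. On an explicit family of SBMs, $\DCH/\Dlin\ge K/11$. Linear evaluation can thus understate the quality of LP embeddings by an unbounded factor in the exponent.

\paragraph{Scope and limitations.}
The sharp results concern encoders that can move each embedding freely, such as an embedding table or a graph neural network (GNN) with a wide last layer. For narrow GNNs we prove only a polynomial rate, and we assume that the trained embeddings are bounded (Sec.~\ref{sec:arch}). The decoder is frozen, the loss runs over all node pairs, and the hyperparameters use the order of magnitude of the degree. We give an iteration bound for perturbed gradient descent but not for plain gradient descent. The lower bound for linear probes is a statement about this objective with weight decay $o(\Delta)$, not about every LP method. Bounded degrees are not covered, and we report no experiments.

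\section{Related Work}

\textbf{Optimal recovery in the SBM.}
\citet{abbe2015} found the exact-recovery threshold of the general SBM, and \citet{yun2016} and \citet{zhang2016} found the optimal error exponents. The algorithms that attain them typically refine a preliminary clustering \citep{abbe2015,yun2016,gao2017,liu2026}. We do not change these limits. We show that a generic self-supervised objective, trained from an uninformed start, reaches them.

\textbf{Guarantees for learned node embeddings.}
Besides \citet{chen2026}, the closest results are the following. \citet{davison2024} prove consistency for global minimizers of the node2vec loss, and \citet{zhangtang2021} prove exact recovery for its matrix-factorization surrogate. \citet{harker2024} analyze gradient descent for DeepWalk. They obtain approximate recovery on symmetric SBMs of polynomial degree, stopping while the dynamics are still nearly linear. For logistic latent space and factor models, convergence results rely on a spectral initialization \citep{ma2020,tian2026,huang2026,dalavai2026}. \citet{mattos2026} discuss failures of prototype classifiers on LP embeddings. We know of no earlier sharp threshold for linear probes on such embeddings.

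\textbf{Benign low-rank landscapes.}
The principle that a rank-deficient second-order stationary point solves a convex lifted problem comes from the Burer--Monteiro literature \citep{burer2003,journee2010}, and we use it. For two-community semidefinite relaxations, benign landscapes were proved by \citet{bandeira2016} and, near the exact-recovery threshold, by \citet{mcrae2024}. Results for general convex losses need a condition number close to one \citep{li2019}, or a rank growing with its square \citep{zhang2022}. We avoid both by showing that embeddings collapse within communities at every stationary point. Such collapse has been studied in supervised learning \citep{kothapalli2023,wu2025}. Our node-level analysis is a leave-one-out argument in the tradition of \citet{abbe2020}, applied here to a dual certificate.

\section{Theoretical Framework}

\subsection{Setting and Definitions}

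\textbf{Stochastic block model.}
Fix $K\ge2$. Node $i\in[n]$ has a deterministic label $c_i\in[K]$. Community $\Cc_a$ has $n_a$ nodes, with $n_a/n\to\pi_a>0$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=p_{c_ic_j}$. We use the same formula for $P_{ii}$. With $\sigma(s)=(1+e^{-s})^{-1}$, write
\[
p_{ab}=\sigma(\beta+m_{ab}),\qquad \beta=\log\rho,\qquad \Delta=n\rho\to\infty .
\]
The symmetric matrix $M=(m_{ab})$ may depend on $n$, and it converges to a matrix $\bar M$ with distinct rows. We allow $\rho=1$ (dense regime) or $\rho\to0$ (sparse regime). In the sparse regime $p_{ab}/\rho\to q_{ab}:=e^{\bar m_{ab}}$, so every model $p_{ab}=\rho q_{ab}$ with positive entries and distinct rows is included.

Training uses the graph $\At$ obtained by deleting all edges at nodes of degree above $\Delta\log\Delta$. If $\Delta=\Omega(\log n)$, then $\At=A$ with high probability (whp), meaning with probability $1-o(1)$.

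\textbf{Encoder and decoder.}
The encoder outputs $Y\in\Real^{n\times2d}$, with rows $y_i$. Until Sec.~\ref{sec:arch}, $Y$ is itself the trainable parameter. A smooth normalization bounds the embeddings, and a bilinear decoder scores the pairs:
\begin{equation}\label{eq:model}
z_i=\frac{y_i}{\sqrt{1+\|y_i\|^2/R^2}},\qquad x_{ij}=z_i^\top Jz_j,\qquad s_{ij}=\beta+x_{ij},\qquad J=\diag(I_d,-I_d).
\end{equation}
We write $Z=[U,V]$ for the matrix with rows $z_i$, where $U,V\in\Real^{n\times d}$. Then $X=(x_{ij})=UU^\top-VV^\top$. The two signs in $J$ allow indefinite score matrices.

\textbf{LP objective.}
With the binary cross-entropy $\ell(s;p)=\log(1+e^s)-ps$, the training loss is
\begin{equation}\label{eq:objective}
F(Y)=\sum_{i<j}\ell(s_{ij};\At_{ij})+\frac\lambda2\|Y\|_F^2 .
\end{equation}
A point is \emph{$\varepsilon$-stationary} if $\|\nabla F\|_F\le\varepsilon$ and $\nabla^2F\succeq-\varepsilon I$. It is \emph{second-order stationary} if this holds with $\varepsilon=0$.

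\begin{assumption}[Hyperparameters]\label{ass}
The dimension $d\ge K$ is fixed, $\lambda=\Delta^\gamma$ for a fixed $\gamma\in(1/2,1)$, and $R\to\infty$ with $R^2=o(\log\Delta)$.
\end{assumption}

One valid choice is $\lambda=\Delta^{3/4}$ and $R=(\log\Delta)^{1/4}$. The learner needs only an upper bound on $K$ and the density up to a constant factor, since a rescaling of $\rho$ is absorbed by $M$.

\subsection{Key Quantities and Proof Strategy}

\textbf{Residual and certificate matrices.}
The map $Y\mapsto Z$ is an analytic diffeomorphism onto $\{Z:\max_i\|z_i\|<R\}$. In the variable $Z$, the objective is
\[
\Fc(Z)=\sum_{i<j}\ell(s_{ij};\At_{ij})+\sum_i\varphi(\|z_i\|^2),\qquad \varphi(t)=\frac{\lambda t}{2(1-t/R^2)} .
\]
Let $G_{ij}=\sigma(s_{ij})-\At_{ij}$ for $i\ne j$ and $G_{ii}=0$. Let $\lambda_i=2\varphi'(\|z_i\|^2)\ge\lambda$, and put $\Lambda=\diag(\lambda_i)$ and $N_\pm=\Lambda\pm G$. On the score range $|s-\beta|\le R^2$,
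\[
\mu:=\tfrac14\rho e^{-R^2}\le\sigma'(s)\le\sigma(s)\le L:=\rho e^{R^2}.
\]

\textbf{Community averages.}
Let $\Pi$ be the orthogonal projection of $\Real^n$ onto vectors that are constant on communities, and let $Q=I-\Pi$. Row $i$ of $QZ$ is $z_i-\zeta_{c_i}$, where $\zeta_a$ is the mean embedding of $\Cc_a$. For node $i$, define $\xi_i,k_i,\kh_i\in\Real^K$ by
\[
\xi_{ic}=z_i^\top J\zeta_c,\qquad k_{ic}=\sum_{j\in\Cc_c}A_{ij},\qquad \kh_{ic}=n_c\,\sigma(\beta+\xi_{ic}).
\]
Thus $k_i$ counts the neighbors of $i$ in each community, and $\kh_i$ is the model's prediction of these counts. Finally, let
\[
\MSE=\frac1{n^2}\sum_{i,j}(x_{ij}-m_{c_ic_j})^2,\qquad \nu=\|\At-P\|_{\op}+1 .
\]

\paragraph{Four-step proof strategy.}
Steps~0 and~1 are deterministic. They hold for any graph $\At$ and any symmetric block-constant $P$ such that
\begin{equation}\label{eq:D}
d\ge K,\qquad R\ge1,\qquad \rho\le 1,\qquad 14\sqrt d\,e^{2R^2}\nu\le\lambda\le n. \tag{D}
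\end{equation}
Steps~2 and~3 use the randomness of the SBM. The proofs are in Apps.~\ref{app:prelim}--\ref{app:step3}.

\begin{lemma}[Step 0: stationarity $\to$ collapse]\label{lem:collapse}
Under \eqref{eq:D}, if $\|\nabla\Fc(Z)\|_F\le1$, then
\[
\|QZ\|_F^2\le\frac{9d\nu^2}{4\mu\lambda},\qquad \|QG\|_{\op}\le\frac\lambda2 .
\]
\end{lemma}
\noindent\emph{Nodes of one community solve nearly the same convex problem.} The loss is strongly convex in each $z_i$ separately, and two nodes with the same label differ only through noise. This applies even at saddle points.

\begin{lemma}[Step 1: collapse $\to$ global optimality]\label{lem:landscape}
Assume \eqref{eq:D}.
\begin{itemize}
\item[(a)] Every second-order stationary point of $F$ is a global minimizer and satisfies $N_\pm\succeq0$ and $\rank Z\le K$. All global minimizers have the same scores $s_{ij}$, $i\ne j$.
\item[(b)] For a universal constant $C_0$, every $n^{-C_0}$-stationary point satisfies $F(Y)\le\min F+1$ and $\|\nabla\Fc(Z)\|_F\le1$.
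\end{itemize}
\end{lemma}
\noindent\emph{A missed direction leaves a coordinate free.} By Step~0, $N_+$ has at most $K$ small eigenvalues, and the columns of $U$ lie in its kernel. If one eigenvalue is negative, then $\rank U<K$, and the unused coordinate gives negative curvature.

We call an $n^{-C_0}$-stationary point of $F$ a \textbf{trained model}.

\begin{lemma}[Step 2: global optimality $\to$ average accuracy]\label{lem:average}
Under Assumption~\ref{ass}, whp $\nu=O(\sqrt{\Delta\log\Delta})$, condition \eqref{eq:D} holds, and every trained model satisfies
\[
\|QZ\|_F^2\le n\Delta^{-1/2},\qquad \|Z\|_F^2=O(n),\qquad \MSE\le\Delta^{\gamma-1+o(1)} .
\]
\end{lemma}
\noindent\emph{Training makes the LP risk small.} The population excess risk per pair is $O(L\cdot\MSE)\le\rho\Delta^{\gamma-1+o(1)}$, whereas a constant predictor has excess risk of order $\rho$.

\begin{lemma}[Step 3: average accuracy $\to$ node-level control]\label{lem:node}
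Under Assumption~\ref{ass}, for each fixed $T>0$ there are a constant $C_T$ and a sequence $\eta_n\to0$ with the following property. Whp there is a set $\Bc$ of at most $ne^{-T\Delta}$ nodes such that, for every trained model and every $i\notin\Bc$,
\[
\|k_i\|_1\le C_T\Delta,\qquad \|M(k_i-\kh_i)\|\le\eta_n\Delta .
\]
\end{lemma}
\noindent\emph{The embedding retains a sufficient statistic.} Given the other labels, the likelihood ratios for $c_i$ depend on the graph only through $Mk_i$. Since $T$ is arbitrary, the lemma covers even the exponentially rare nodes that determine the error exponent.

\subsection{Main Results}\label{sec:main}

Draw one labeled node $i_a$ uniformly from each $\Cc_a$, independently of the graph and the model. The \emph{cross-entropy prototype classifier} is
\begin{equation}\label{eq:ce}
h^{\mathrm{CE}}(z_i)=\arg\min_{a\in[K]}\ \sum_{j=1}^n\ell\bigl(s_{i_aj};\sigma(s_{ij})\bigr).
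\end{equation}
It is computed from $Z$, without access to the graph. Write $\err(h)=n^{-1}|\{i:h(z_i)\ne c_i\}|$. The Chernoff information of the model is
\[
I_n=\min_{a\ne b}\max_{\tau\in[0,1]}\ -\sum_cn_c\log\Bigl(p_{ac}^{1-\tau}p_{bc}^{\tau}+(1-p_{ac})^{1-\tau}(1-p_{bc})^{\tau}\Bigr).
\]
It is of order $\Delta$. In the sparse regime $I_n=(\DCH+o(1))\Delta$, where
\[
\DCH=\min_{a\ne b}\max_{\tau\in[0,1]}f_{ab}(\tau),\qquad f_{ab}(\tau)=\sum_c\pi_c\bigl((1-\tau)q_{ac}+\tau q_{bc}-q_{ac}^{1-\tau}q_{bc}^{\tau}\bigr).
\]

\begin{theorem}[LP training achieves optimal community detection]\label{thm:main}
Let Assumption~\ref{ass} hold.

\smallskip\noindent\textbf{Part~I (Training).} There is a universal constant $C_1$ such that the following holds whp over the graph. Gradient descent on $F$, with a constant step size below $n^{-C_1}$ and an initialization that has a density, converges almost surely to a global minimizer. Perturbed gradient descent started at $Y=0$ returns a trained model within $n^{O(1)}$ iterations, with probability at least $1-1/n$.

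\smallskip\noindent\textbf{Part~II (Recovery).} For any trained model, chosen in any way from the graph and the optimizer's randomness, whp
\[
\err(h^{\mathrm{CE}})\le\exp\bigl(-(1-o(1))I_n\bigr).
\]
In particular, every node is classified correctly whp if $\liminf I_n/\log n>1$.
\end{theorem}

Part~II matches the known limits for labels drawn independently from $\pi$. When $\Delta=\delta\log n$, it gives exact recovery for $\delta\DCH>1$, and no algorithm succeeds for $\delta\DCH<1$ \citep{abbe2015}. At smaller degrees, $\DCH$ is the exponent in the lower bound of \citet{yun2016} on the expected error of any algorithm.

\paragraph{Linear probes.}
A \emph{linear probe} is a rule $z\mapsto\arg\max_a(w_a^\top z+b_a)$, with ties going to the smallest index. Let $\err_{\mathrm{lin}}(Z)$ be the smallest error of any linear probe, even one fitted to all $n$ labels. In the sparse regime, put $\kl(x,y)=x\log(x/y)-x+y$ and
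\[
\Ic_a(\xi)=\sum_c\pi_c\kl(e^{\xi_c},q_{ac}),\qquad \Omega_a(t)=\{\xi\in\Real^K:\Ic_a(\xi)<t\}.
\]
Call $t>0$ \emph{separable} if, for all finite sets $S_a\subset\Omega_a(t)$, $a\in[K]$, some linear probe on $\Real^K$ gives every point of every $S_a$ the label $a$. Define
\[
\Dlin=\sup\{t:t\text{ is separable}\}.
\]
This constant depends only on $(\pi,q)$. For $K=2$, it is the level at which the convex hulls of $\Omega_1(t)$ and $\Omega_2(t)$ first meet, while $\DCH$ is the level at which the sets themselves first meet.

\begin{theorem}[Exact exponent of linear probing]\label{thm:linear}
Let Assumption~\ref{ass} hold, let $\rho\to0$, and let $\bar M$ be nonsingular. Then $0<\Dlin\le\DCH$. For each fixed $t>0$, whp every global minimizer of $F$ satisfies
\[
\err_{\mathrm{lin}}(Z)\le e^{-t\Delta}\ \text{ if }t<\Dlin,\qquad\quad
\err_{\mathrm{lin}}(Z)\ge e^{-t\Delta}\ \text{ if }t>\Dlin\text{ and }t\Delta\le\log n .
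\]
In particular, for $\Delta=\delta\log n$, whp some linear probe is perfect if $\delta\Dlin>1$, and none is if $\delta\Dlin<1$.
\end{theorem}

The gap has a simple source. By Step~3, the embedding of node $i$ is close to a linear image of the \emph{logarithms} of the normalized counts $k_{ic}/(\pi_c\Delta)$. The optimal decision is linear in the counts themselves.

\begin{proposition}[When linear probes are optimal]\label{prop:examples}
\leavevmode
\begin{itemize}
\item[(a)] Suppose the communities have equal sizes, $m_{aa}=m_{\mathrm{in}}$, and $m_{ab}=m_{\mathrm{out}}$ for $a\ne b$. Then Theorem~\ref{thm:main} Part~II also holds for the linear Mahalanobis rule of \citet{chen2026},
\[
z\mapsto\arg\min_a\ (z-z_{i_a})^\top JZ^\top ZJ\,(z-z_{i_a}).
\]
\item[(b)] If $K=2$ and $\DCH\le(1-2/e)\min_{a,c}\pi_cq_{ac}$, then $\Dlin=\DCH$.
\item[(c)] Always $\Dlin\le\max_{a,c}\pi_cq_{ac}$. If $\pi_c=1/K$ and $\bar M$ is a symmetric Hadamard matrix, which exists when $K$ is a power of two, then $\DCH>1/4$ and $\Dlin\le e/K$. Hence $\DCH/\Dlin\ge K/11$.
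\end{itemize}
\end{proposition}

\subsection{Architectural Realization and Scope}\label{sec:arch}

Consider a GNN whose last layer is linear, with output $H\Theta$. Here $H\in\Real^{n\times r}$ is the last hidden representation, including skip connections. It may depend arbitrarily on the graph and on the other trained weights. We use stationarity in $\Theta$ only, so the earlier layers need not be smooth. The penalty is placed on the output.

\begin{proposition}[GNN encoders]\label{prop:gnn}
Under Assumption~\ref{ass}, the following hold whp, simultaneously for all $H$.
\begin{itemize}
\item[(a)] \emph{(Wide.)} If $\rank H=n$ and $\Theta$ is second-order stationary for $F(H\Theta)$, then $Y=H\Theta$ is a global minimizer of $F$. Theorem~\ref{thm:main} Part~II and Theorem~\ref{thm:linear} therefore apply to it.
\item[(b)] \emph{(Narrow.)} Suppose that $d\ge K+1$, that the limit of $(p_{ab}/\rho)$ is nonsingular, and that the column space of $H$ contains the $K$ eigenvectors of $\At$ with the largest absolute eigenvalues. Take $Z=H\Theta$ without normalization, and use the penalty $\frac\lambda2\|Z\|_F^2$. Then every second-order stationary $\Theta$ with $\max_i\|z_i\|\le R$ satisfies
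\[
\MSE+\err_{\mathrm{lin}}(Z)\le\Delta^{-\min(1-\gamma,\ \gamma-1/2)+o(1)} .
\]
\end{itemize}
\end{proposition}

Part~(a) applies when a skip connection carries one-hot node identifiers. Part~(b) applies to any aggregator of constant width with a skip connection from the spectral positional encoding. It keeps a boundedness assumption like that of \citet{chen2026}, but replaces their hypothesis of a small optimization residual by a local condition.

\textbf{Scope.}
Some restriction on the decoder is needed. Suppose $J$ is replaced by a trainable matrix $W$ with its own weight decay. Near $(Y,W)=(0,0)$, the cross-entropy changes by $O(\|W\|\|Y\|^2)$ while the penalty is quadratic. The constant predictor is then a strict local minimum on every graph.

\section{Conclusion}

On block models with diverging degree, a regularized LP loss can be minimized by local search, and its minimizers preserve the optimal error exponent for community detection. Any loss in the exponent occurs at the readout. Linear probes have their own sharp threshold, and comparing nodes through the pretraining loss restores the optimal one.

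Three questions remain. We do not know whether narrow GNNs attain the optimal exponent. We have no iteration bound for unperturbed gradient descent. Finally, Step~0 uses that there are finitely many node types, so models with continuous latent positions need another argument.

\appendix

\section{Conventions and Basic Identities}\label{app:prelim}

In Apps.~\ref{app:step0} and~\ref{app:step1}, constants are universal. Later, $C$ may depend on $(\pi,\bar M,d,\gamma,T)$, and $n$ is large. All $O(\cdot)$ and $o(\cdot)$ terms are deterministic and uniform over nodes and trained models. Assumption~\ref{ass} gives $R=\Delta^{o(1)}$, $n\mu=\Delta^{1-o(1)}$ and $nL=\Delta^{1+o(1)}$.

\textbf{Derivatives.} Direct differentiation gives
\begin{equation}\label{eq:grad}
\nabla\Fc(Z)=GZJ+\Lambda Z=[N_+U,\ N_-V].
\end{equation}
Let $w\in\Real^n$ and $u\in\Real^d$ be unit vectors, and put $g=Uu$. Along $U+twu^\top$, the matrix $UU^\top$ changes by $t(wg^\top+gw^\top)+t^2ww^\top$. The second derivative of $\Fc$ in this direction is therefore
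\begin{align}
&w^\top N_+w+\tfrac12\sum_{i\ne j}\sigma'(s_{ij})(w_ig_j+g_iw_j)^2+4\sum_i\varphi''(\|z_i\|^2)w_i^2g_i^2\notag\\
&\qquad\le w^\top N_+w+\bigl(2L+4\max_i\varphi''(\|z_i\|^2)\bigr)\|g\|^2.\label{eq:hess}
\end{align}
The same holds with $(V,N_-)$ in place of $(U,N_+)$.

\textbf{Convexity.} Let $Z'=[U',V']$ be another point of the domain. Strong convexity of $\ell$ gives
\begin{equation}\label{eq:lossconv}
\sum_{i<j}\bigl[\ell(s'_{ij};\At_{ij})-\ell(s_{ij};\At_{ij})\bigr]\ge\tfrac12\ip{G}{X'-X}+\frac\mu4\sum_{i\ne j}(x'_{ij}-x_{ij})^2 .
\end{equation}
Convexity of $\varphi$ gives $\varphi(\|z_i'\|^2)-\varphi(\|z_i\|^2)\ge\frac{\lambda_i}2(\|z_i'\|^2-\|z_i\|^2)$. Adding these bounds,
\begin{equation}\label{eq:conv}
\Fc(Z')-\Fc(Z)\ge\tfrac12\ip{N_+}{U'U'^\top}+\tfrac12\ip{N_-}{V'V'^\top}-\tfrac12\ip{\nabla\Fc(Z)}{Z}+\frac\mu4\sum_{i\ne j}(x'_{ij}-x_{ij})^2 .
\end{equation}

\textbf{Tails.} A sum $S$ of independent Bernoulli variables with $\E S\le m\le x$ satisfies
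\begin{equation}\label{eq:chernoff}
\Prob(S\ge x)\le(em/x)^x .
\end{equation}
Since $p_{ab}\le C\rho$, a given degree exceeds $\Delta\log\Delta-1$ with probability at most $e^{-\Delta\log\Delta}$.

\section{Proof of Step 0 (Lemma~\ref*{lem:collapse})}\label{app:step0}

Let $\Ph=(\sigma(s_{ij}))_{i,j\in[n]}$, diagonal included. Then
\[
G=\Ph-P-E,\qquad E=\At-P+\diag(\Ph),\qquad \|E\|_{\op}\le\nu,\qquad QP=0 .
\]
Taking the inner product of \eqref{eq:grad} with $QZ$ gives
\begin{equation}\label{eq:tested}
\ip{\Ph}{QX}+\ip{\Lambda Z}{QZ}=\ip{E}{QX}+\ip{\nabla\Fc(Z)}{QZ}.
\end{equation}
For any two matrices $B,B'$ of the same size, with rows indexed by nodes,
\begin{equation}\label{eq:pairs}
\ip{B}{QB'}=\sum_a\frac1{2n_a}\sum_{i,l\in\Cc_a}\ip{B_i-B_l}{B'_i-B'_l}.
\end{equation}
Since $\mu\le\sigma'\le L$ on the score range, \eqref{eq:pairs} yields
\[
\ip{\Ph}{QX}\ge\mu\|QX\|_F^2,\qquad \|Q\Ph\|_F\le L\|QX\|_F .
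\]
The vector $\lambda_iz_i$ is the gradient at $z_i$ of the $\lambda$-strongly convex function $z\mapsto\varphi(\|z\|^2)$. So \eqref{eq:pairs} also yields $\ip{\Lambda Z}{QZ}\ge\lambda\|QZ\|_F^2$. As $QX$ has rank at most $2d$, \eqref{eq:tested} implies
\begin{equation}\label{eq:master}
\mu\|QX\|_F^2+\lambda\|QZ\|_F^2\le\sqrt{2d}\,\nu\|QX\|_F+\ip{\nabla\Fc(Z)}{QZ}.
\end{equation}
Now use $\|\nabla\Fc(Z)\|_F\le1$ and the inequality between arithmetic and geometric means:
\[
\mu\|QX\|_F^2+\lambda\|QZ\|_F^2\le\frac{2d\nu^2}\mu+\frac1\lambda\le\frac{9d\nu^2}{4\mu}.
\]
This proves the first bound. It also gives $\|Q\Ph\|_F\le\frac32\sqrt d\,\nu L/\mu=6\sqrt d\,e^{2R^2}\nu$. Hence $\|QG\|_{\op}\le\|Q\Ph\|_F+\nu\le\lambda/2$. \qed

\section{Proof of Step 1 (Lemma~\ref*{lem:landscape})}\label{app:step1}

Suppose $\|\nabla\Fc(Z)\|_F\le\delta\le1$ and $\nabla^2\Fc(Z)\succeq-\delta I$. By Lemma~\ref{lem:collapse}, $w^\top N_\pm w\ge\frac\lambda2\|w\|^2$ on the range of $Q$, which has codimension $K$. Therefore
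\begin{equation}\label{eq:gap}
\text{all but the $K$ smallest eigenvalues of each of $N_+$ and $N_-$ are at least $\lambda/2$.}
\end{equation}
Suppose the smallest eigenvalue of $N_+$ is $-\kappa<0$. Let $w_1,\dots,w_K$ be orthonormal eigenvectors for the $K$ smallest eigenvalues, in increasing order. Since $d>K-1$, there is a unit vector $u\in\Real^d$ such that $g=Uu$ is orthogonal to $w_2,\dots,w_K$. By \eqref{eq:gap} and \eqref{eq:grad},
\[
\min(\kappa,1)\|g\|\le\|N_+g\|\le\delta .
\]
Applying \eqref{eq:hess} with $w=w_1$ gives
\begin{equation}\label{eq:kappa}
\min(\kappa,1)^3\le\delta+\bigl(2L+4\max_i\varphi''(\|z_i\|^2)\bigr)\delta^2 .
\end{equation}
The same argument applies to $N_-$.

\smallskip\noindent\textbf{(a) Exact stationarity.} Second-order stationarity is preserved by the diffeomorphism $Y\mapsto Z$, so we may take $\delta=0$. Then \eqref{eq:kappa} forces $N_\pm\succeq0$. By \eqref{eq:conv}, $Z$ is a global minimizer, and any other global minimizer has the same off-diagonal scores.

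For the rank, write $G=\Pi G+QG$. It follows that $\Lambda^{-1/2}G\Lambda^{-1/2}$ is a matrix of rank at most $K$ plus a matrix of norm at most $1/2$. It thus has at most $K$ eigenvalues in $\{-1,1\}$, counted with multiplicity. By \eqref{eq:grad}, the columns of $\Lambda^{1/2}Z$ lie in the corresponding eigenspaces. Hence $\rank Z\le K$.

\smallskip\noindent\textbf{(b) Approximate stationarity.} Condition \eqref{eq:D} gives $n\ge\lambda>100$ and $R,L\le n$. Let $Y$ be $\varepsilon$-stationary with $\varepsilon\le1$. The Jacobian of $y\mapsto z$ has norm at most one and $|G_{ij}|\le1$. Row $i$ of $\nabla F$ therefore gives $\lambda\|y_i\|\le nR+1$, and so
\[
(1-\|z_i\|^2/R^2)^{-1}=1+\|y_i\|^2/R^2\le2n^2 .
\]
Consequently $\varphi''(\|z_i\|^2)$ and the first two derivatives at $z_i$ of the inverse map $z\mapsto z/\sqrt{1-\|z\|^2/R^2}$ are at most $n^{O(1)}$. By the chain rule, the hypotheses above hold with $\delta=n^{O(1)}\varepsilon$. Take $\varepsilon=n^{-C_0}$ with $C_0$ large. Then $\delta\le n^{-2}$, and \eqref{eq:kappa} gives $N_\pm\succeq-n^{-3}I$. By \eqref{eq:conv}, for every $Z'$,
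\[
\Fc(Z)-\Fc(Z')\le\tfrac12n^{-3}\cdot nR^2+\tfrac12\delta\sqrt n\,R\le1 . \tag*{\qed}
\]

\section{Proof of Step 2 (Lemma~\ref*{lem:average})}\label{app:step2}

\textbf{(a) Noise level.} We use the main theorem of \citet{le2017}. Let $\Delta_0=n\max_{ij}P_{ij}$. With probability at least $1-1/n$, the following holds. If the weights of the edges at any set of at most $10n/\Delta_0$ nodes are reduced arbitrarily, and the resulting matrix $A'$ has maximum degree $\Delta'$, then $\|A'-\E A\|_{\op}\le C(\sqrt{\Delta_0}+\sqrt{\Delta'})$.

The expected number of nodes of degree above $\Delta\log\Delta$ is at most $ne^{-\Delta\log\Delta}=o(n/\Delta_0)$. So whp the theorem applies to $\At$. Since $\|\E A-P\|_{\op}\le1$, we get $\nu\le C\sqrt{\Delta\log\Delta}$. We work on this event from now on. As $\gamma>1/2$, condition \eqref{eq:D} holds. Lemmas~\ref{lem:collapse} and~\ref{lem:landscape}(b) give $\|QZ\|_F^2\le n\Delta^{-\gamma+o(1)}\le n\Delta^{-1/2}$.

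\smallskip\noindent\textbf{(b) Comparison with the truth.} Let $M=M_+-M_-$ be the decomposition into positive and negative parts. Let $Z^\star=[U^\star,V^\star]$, where $U^\star$ and $V^\star$ have rows $M_+^{1/2}e_{c_i}$ and $M_-^{1/2}e_{c_i}$, padded with zeros. Then $x^\star_{ij}=m_{c_ic_j}$ and $\|z_i^\star\|^2\le\|M\|_{\op}\le R^2/2$. The penalty at $Z^\star$ is at most $\lambda\|Z^\star\|_F^2\le C\lambda n$.

The residual matrix $G^\star$ at $Z^\star$ has norm at most $\nu\le\lambda/2$. Hence $|\ip{G^\star}{X-X^\star}|\le\frac\lambda2(\|Z\|_F^2+\|Z^\star\|_F^2)$. Applying \eqref{eq:lossconv} at $Z^\star$ and using $\varphi(t)\ge\lambda t/2$, we obtain
\begin{equation}\label{eq:basic}
\frac\mu4\sum_{i\ne j}(x_{ij}-m_{c_ic_j})^2+\frac\lambda4\|Z\|_F^2\le\Fc(Z)-\Fc(Z^\star)+C\lambda n .
\end{equation}
For a trained model, the right side is $O(\lambda n)$. The diagonal contributes $O(R^4/n)$ to $\MSE$. The remaining two claims follow. \qed

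\smallskip
We record two consequences. Put $\alpha=(1-\gamma)/8$, and let $\widehat M_{ac}=\zeta_a^\top J\zeta_c$. This is the average of $x_{ij}$ over $\Cc_a\times\Cc_c$. By Jensen's inequality,
\begin{equation}\label{eq:centroids}
\|\zeta_a\|\le C,\qquad \|\widehat M-M\|_{\op}\le C\sqrt{\MSE}\le\Delta^{-3\alpha}.
\end{equation}

\section{Proof of Step 3 (Lemma~\ref*{lem:node})}\label{app:step3}

We first show that the neighbors of a node are close to their community means, outside an event of probability at most $e^{-(T+1)\Delta}$. We then read off the claim from one row of the gradient.

\smallskip\noindent\textbf{(a) A leave-one-out subspace.} Fix $i$. Remove all edges at $i$ from $A$, and apply the degree cutoff to obtain $\At^{(i)}$. Let $\Fc^{(i)}$ be the objective for this graph. Choose a global minimizer $Z^{(i)}$ as a function of $\At^{(i)}$; one exists because \eqref{eq:objective} is coercive. Let $N_\pm^{(i)}$ be its certificate matrices.

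Let $\Pi^{(i)}$ be the orthogonal projection onto the span of the community indicators and of eigenvectors for the $K$ smallest eigenvalues of each of $N_+^{(i)}$ and $N_-^{(i)}$. Its rank is at most $3K$. Hence the set
\[
\mathcal H_i=\{j:\|\Pi^{(i)}e_j\|^2>\Delta^{1/4}/n\}
\]
has at most $3Kn\Delta^{-1/4}$ elements. It is independent of the edges at $i$.

\smallskip\noindent\textbf{(b) The exceptional set.} Put $i$ in $\Bc$ if one of the following occurs in $A$:
\begin{itemize}
\item[(B1)] the degree of $i$ exceeds $C_T\Delta$;
\item[(B2)] some neighbor of $i$ has degree above $\Delta\log\Delta$;
\item[(B3)] node $i$ has more than $\Delta/(R\sqrt{\log\Delta})$ neighbors in $\mathcal H_i$.
\end{itemize}
We bound these probabilities by \eqref{eq:chernoff}. For $C_T$ large, (B1) has probability at most $e^{-(T+2)\Delta}$. A union bound over the neighbor shows that (B2) has probability at most $C\Delta e^{-\Delta\log\Delta}$. Given the edges not at $i$, the count in (B3) has mean at most $C\Delta^{3/4}$. So (B3) has probability at most $\exp(-\Delta\sqrt{\log\Delta}/(5R))$. Since $R=o(\sqrt{\log\Delta})$, we conclude that $\Prob(i\in\Bc)\le e^{-(T+1)\Delta}$. By Markov's inequality, $|\Bc|\le ne^{-T\Delta}$ whp.

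\smallskip\noindent\textbf{(c) The neighbors are typical.} Work on the event of Lemma~\ref{lem:average}. Let $i\notin\Bc$, and let $Z$ be any trained model. Since (B1) and (B2) fail, the cutoff acts on the same nodes in both graphs. Thus row $i$ of $\At$ equals row $i$ of $A$, and $\At-\At^{(i)}$ is the adjacency matrix of the star at $i$. Its norm is at most $\sqrt{C_T\Delta}$, so \eqref{eq:D} also holds for $\At^{(i)}$. Lemma~\ref{lem:landscape}(a) and \eqref{eq:gap} then give
\[
N_\pm^{(i)}\succeq\frac\lambda2\,(I-\Pi^{(i)}).
\]
The difference $\Fc-\Fc^{(i)}=-\sum_jA_{ij}(\beta+x_{ij})$ varies by at most $2C_TR^2\Delta$ over the whole domain. Apply \eqref{eq:conv} to $\Fc^{(i)}$ at $Z^{(i)}$, and use $\Fc(Z)\le\Fc(Z^{(i)})+1$:
\[
\frac\lambda4\|(I-\Pi^{(i)})Z\|_F^2\le\Fc^{(i)}(Z)-\Fc^{(i)}(Z^{(i)})\le1+2C_TR^2\Delta .
\]
Hence $B:=(I-\Pi^{(i)})Z$ satisfies $\|B\|_F\le\Delta^{1/4}$.

The range of $\Pi^{(i)}$ contains that of $\Pi$, so $QZ=\Pi^{(i)}QZ+B$. For $j\notin\mathcal H_i$, this gives
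\[
\|z_j-\zeta_{c_j}\|\le\|\Pi^{(i)}e_j\|\,\|QZ\|_F+\|B_j\|\le\Delta^{-1/8}+\|B_j\| .
\]
For $j\in\mathcal H_i$, we use $\|z_j-\zeta_{c_j}\|\le2R$. Summing over the neighbors of $i$ and applying Cauchy--Schwarz to the terms $\|B_j\|$,
\begin{equation}\label{eq:neighbors}
\sum_jA_{ij}\|z_j-\zeta_{c_j}\|\le C_T\Delta^{7/8}+\sqrt{C_T}\,\Delta^{3/4}+\frac{2\Delta}{\sqrt{\log\Delta}}=o(\Delta/R).
\end{equation}

\smallskip\noindent\textbf{(d) One row of the gradient.} By Lemma~\ref{lem:landscape}(b),
\[
\Bigl\|\lambda_iz_i-\sum_{j\ne i}\bigl(A_{ij}-\sigma(\beta+z_i^\top Jz_j)\bigr)Jz_j\Bigr\|\le1 .
\]
Add the term $j=i$, which has norm at most $R$, and replace each $z_j$ in the sum by $\zeta_{c_j}$. In the part containing $A_{ij}$, the error is bounded by \eqref{eq:neighbors}. In the other part, it is at most $L(1+R^2)\sqrt n\,\|QZ\|_F\le\Delta^{3/4+o(1)}$. Therefore
\begin{equation}\label{eq:row}
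\lambda_iz_i=\sum_c(k_{ic}-\kh_{ic})J\zeta_c+o(\Delta/R).
\end{equation}

\smallskip\noindent\textbf{(e) The penalty term is negligible.} We claim that $(k_{ic}-\kh_{ic})\xi_{ic}\le C\Delta$. Write $\xi=\xi_{ic}$.
\begin{itemize}
\item If $\xi\le0$, the product is at most $\kh_{ic}|\xi|\le\Delta e^{\xi}|\xi|\le\Delta$.
\item If $\xi>0$ and $\rho=1$, it is at most $n_c(1-\sigma(\xi))\xi\le\Delta$.
\item If $\xi>0$ and $\rho\to0$, use $\kh_{ic}\ge\frac12n_c\min(1,\rho e^\xi)$. This exceeds $C_T\Delta\ge k_{ic}$ once $\xi$ is larger than some constant $C'$. So the product is at most $C'C_T\Delta$.
\end{itemize}
Taking the inner product of \eqref{eq:row} with $z_i$ now gives $\lambda_i\|z_i\|^2\le C\Delta$. If $\|z_i\|\ge R/2$, then $\lambda_i\|z_i\|\le2C\Delta/R$. Otherwise $\lambda_i\le2\lambda$, and $\lambda_i\|z_i\|\le\lambda R$. In both cases $\lambda_i\|z_i\|=o(\Delta)$.

Finally, take the inner product of \eqref{eq:row} with $\zeta_a$. Since $\|\zeta_a\|\le C$, we get $\|\widehat M(k_i-\kh_i)\|=o(\Delta)$. As $\|k_i-\kh_i\|\le\Delta^{1+o(1)}$, the bound \eqref{eq:centroids} allows us to replace $\widehat M$ by $M$. \qed

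\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref*{thm:main}}\label{app:main}

\emph{Part I.} By Lemma~\ref{lem:average}, we may assume \eqref{eq:D}. The function $F$ is analytic, nonnegative and coercive. The first three derivatives of $y\mapsto z$ are bounded by universal constants. Those of the cross-entropy term, as a function of $Z$, are bounded by $n^{O(1)}$. Hence $\nabla F$ and $\nabla^2F$ are globally $n^{C_1}$-Lipschitz for a universal $C_1$.

With a step size below $n^{-C_1}$, gradient descent has sufficient decrease, so its iterates are bounded and their gradients tend to zero. For an analytic function, such iterates converge to a single point \citep{absil2005}. At this step size, the initializations that converge to a stationary point with a negative Hessian eigenvalue form a Lebesgue null set \citep{lee2019}. The limit is thus almost surely second-order stationary, and Lemma~\ref{lem:landscape}(a) applies.

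For a function with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, and for $\varepsilon\le L_1^2/L_2$, perturbed gradient descent finds a point with $\|\nabla F\|_F\le\varepsilon$ and $\nabla^2F\succeq-\sqrt{L_2\varepsilon}\,I$ \citep{jin2017}. It uses $O(L_1(F(0)-\min F)/\varepsilon^2)$ iterations, up to factors polylogarithmic in these parameters, the dimension, and the inverse failure probability. Here $F(0)\le n^2\log(2n)$, so $\varepsilon=n^{-2C_0-C_1}$ gives the claim.

\smallskip\noindent\emph{Part II.} The terms inside the logarithm in $I_n$ are at least $1-\max_{a,c}p_{ac}$, which gives $I_n=O(\Delta)$. Taking $\tau=1/2$ and using that $\bar M$ has distinct rows gives $I_n=\Omega(\Delta)$. Fix $T$ with $T\Delta\ge I_n$, and work on the events of Lemmas~\ref{lem:average} and~\ref{lem:node}.

Given the model, the expectation of $n^{-1}\sum_j(x_{i_aj}-m_{ac_j})^2$ over $i_a$ is at most $C\,\MSE\le\Delta^{-8\alpha+o(1)}$. By the Markov and Cauchy--Schwarz inequalities, whp
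\begin{equation}\label{eq:proto}
\frac1n\sum_j|x_{i_aj}-m_{ac_j}|\le\Delta^{-2\alpha}\qquad\text{for all }a .
\end{equation}
On the score range, $s\mapsto\ell(s;\sigma(s_{ij}))$ is $L$-Lipschitz. Replacing $s_{i_aj}$ by $\beta+m_{ac_j}$ in \eqref{eq:ce} therefore changes the sum by at most $nL\Delta^{-2\alpha}=o(\Delta)$. Moreover,
\[
\Bigl|\sum_{j\in\Cc_c}\sigma(s_{ij})-\kh_{ic}\Bigr|\le LR\sqrt n\,\|QZ\|_F=o(\Delta).
\]
Define $\Phi_a(k)=\sum_cn_c\log(1+e^{\beta+m_{ac}})-(Mk)_a$. We have shown that
\[
\sum_j\ell\bigl(s_{i_aj};\sigma(s_{ij})\bigr)=\Phi_a(\kh_i)-\beta\sum_j\sigma(s_{ij})+o(\Delta),
\]
and the middle term does not depend on $a$. If $i\in\Cc_a\setminus\Bc$ receives a label $b\ne a$, Lemma~\ref{lem:node} gives
\begin{equation}\label{eq:llr}
\Phi_a(k_i)-\Phi_b(k_i)\ge-\eta_n'\Delta
\end{equation}
for a deterministic sequence $\eta_n'\to0$.

The event \eqref{eq:llr} involves only row $i$ of $A$. Up to $O(1)$, its left side is the log-likelihood ratio of label $b$ against label $a$ for that row. For any $\tau\in[0,1]$, the exponential Markov inequality bounds its probability by
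\[
e^{\eta_n'\Delta+O(1)}\prod_{j\ne i}\Bigl(p_{ac_j}^{1-\tau}p_{bc_j}^{\tau}+(1-p_{ac_j})^{1-\tau}(1-p_{bc_j})^{\tau}\Bigr).
\]
The omitted factor $j=i$ is bounded below by a positive constant. Optimizing over $\tau$ gives the bound $e^{-I_n+o(\Delta)}$. By Markov's inequality, with a further factor $e^{\sqrt\Delta}$, whp at most $ne^{-I_n+o(\Delta)}$ nodes satisfy \eqref{eq:llr} for some $b\ne c_i$. Adding $|\Bc|\le ne^{-I_n}$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref*{thm:linear}}\label{app:linear}

The decision regions of a linear probe are convex, and every positive level below a separable level is separable. We use both facts below. Write $\bar m_a$ for row $a$ of $\bar M$.

\smallskip\noindent\textbf{(a) Range of $\Dlin$.} As $t\downarrow0$, the sets $\Omega_a(t)$ shrink to the distinct points $\bar m_a$. The nearest-point rule is linear, so $\Dlin>0$. For $a\ne b$, put $\xi^\tau=(1-\tau)\bar m_a+\tau\bar m_b$. Expanding the definitions gives
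\[
(1-\tau)\Ic_a(\xi)+\tau\Ic_b(\xi)=f_{ab}(\tau)+\sum_c\pi_c\kl(e^{\xi_c},e^{\xi^\tau_c}),\qquad \Ic_b(\xi^\tau)-\Ic_a(\xi^\tau)=f_{ab}'(\tau).
\]
The function $f_{ab}$ vanishes at $0$ and $1$ and is positive in between, so its maximizer is interior. At that maximizer, $\Ic_a(\xi^\tau)=\Ic_b(\xi^\tau)=\max f_{ab}$. Together with the first identity, this shows
\begin{equation}\label{eq:meet}
\Omega_a(t)\cap\Omega_b(t)\ne\emptyset\iff t>\max f_{ab}.
\end{equation}
Hence $\Dlin\le\DCH$.

\smallskip\noindent\textbf{(b) Coordinates for the embeddings.} Apply Lemma~\ref{lem:node} with $T=t+1$, and let $Z$ be a global minimizer. By \eqref{eq:centroids}, $\widehat M$ is nonsingular, so $\zeta_1,\dots,\zeta_K$ are linearly independent. Since $\rank Z\le K$, they span the row space of $Z$, and $z_i=\sum_c(\widehat M^{-1}\xi_i)_c\,\zeta_c$ exactly. Linear probes on the $z_i$ and on the $\xi_i$ therefore produce the same labelings.

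For $i\notin\Bc$, nonsingularity of $\bar M$ gives $\kh_i=k_i+o(\Delta)$. In particular $\sigma(\beta+\xi_{ic})=O(\rho)$, so $\kh_{ic}=(1+o(1))\Delta\pi_ce^{\xi_{ic}}$. Thus
\begin{equation}\label{eq:logcount}
\pi_ce^{\xi_{ic}}=k_{ic}/\Delta+o(1)\qquad(i\notin\Bc).
\end{equation}
Let $\Psi_a(x)=\sum_c\kl(x_c,\pi_cq_{ac})$. It is uniformly continuous on bounded subsets of $[0,\infty)^K$. So \eqref{eq:logcount} gives $\Ic_a(\xi_i)=\Psi_a(k_i/\Delta)+o(1)$ for $i\notin\Bc$.

For $i\in\Cc_a$, the coordinates of $k_i$ are independent binomials with means $(\pi_cq_{ac}+o(1))\Delta$. Since $\Delta=o(n)$, Stirling's formula gives, uniformly over integer vectors $k\in[0,C\Delta]^K$,
\begin{equation}\label{eq:local}
\Prob(k_i=k)=\exp\bigl(-\Delta\Psi_a(k/\Delta)+o(\Delta)\bigr).
\end{equation}

\smallskip\noindent\textbf{(c) Upper bound.} Choose $t<t_1<t_2<\Dlin$. Every $i\notin\Bc$ with $\Psi_{c_i}(k_i/\Delta)<t_1$ has $\xi_i\in\Omega_{c_i}(t_2)$. Since $t_2$ is separable, one linear probe labels all these nodes correctly. Each remaining node lies in $\Bc$, or has $\|k_i\|_1\le C_T\Delta$ and $\Psi_{c_i}(k_i/\Delta)\ge t_1$. Summing \eqref{eq:local} over $O(\Delta^K)$ vectors, the expected number of nodes of the second kind is at most $ne^{-(t_1-o(1))\Delta}$. Markov's inequality gives $\err_{\mathrm{lin}}(Z)\le e^{-t\Delta}$ whp.

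\smallskip\noindent\textbf{(d) Lower bound.} Choose $\Dlin<t_1<t$. There are finite sets $S_a\subset\Omega_a(t_1)$ that no linear probe labels correctly. The sets $\Omega_a(t_1)$ are open. Surround each $\xi\in S_a$ by a small simplex containing it in its interior, and place an open ball at each vertex. Take the balls so small that they lie in $\Omega_a(t_1)$, and that any choice of one point from each has $\xi$ in its convex hull. Give these balls the label $a$.

This produces finitely many labeled balls, not depending on $n$. If a probe labeled one point of every ball correctly, then by convexity it would label every $S_a$ correctly. Hence \emph{every linear probe is wrong on the whole of some ball}. It remains to show that each ball contains $\xi_i$ for at least $ne^{-t\Delta}$ nodes $i$ with its label.

Fix a ball with label $a$ and center $\xi^\circ$. Let $k$ have coordinates $k_c=\lfloor\Delta\pi_ce^{\xi^\circ_c}\rfloor$, and let $S$ be the number of $i\in\Cc_a$ whose count vector is $k$. By \eqref{eq:local} and $\Ic_a(\xi^\circ)<t_1$,
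\[
\E S\ge ne^{-t_1\Delta}\ge e^{(t-t_1)\Delta}\to\infty .
\]
Let $p$ be the probability that a given node of $\Cc_a$ is counted by $S$. For distinct $i,l\in\Cc_a$, the two count vectors are independent given $A_{il}$. Given that $i$ is counted, $A_{il}=1$ with probability $\theta=k_a/(n_a-1)=O(\rho)$. By Bayes' rule, both nodes are counted with probability
\[
p^2\Bigl(\frac{\theta^2}{p_{aa}}+\frac{(1-\theta)^2}{1-p_{aa}}\Bigr)=p^2(1+O(\rho)).
\]
So $\operatorname{Var}S\le\E S+O(\rho)(\E S)^2$, and $S\ge\frac12ne^{-t_1\Delta}$ whp. By \eqref{eq:logcount}, each counted node outside $\Bc$ has $\xi_i$ in the ball. There are at least $\frac12ne^{-t_1\Delta}-ne^{-T\Delta}\ge ne^{-t\Delta}$ such nodes, as required.

For the last assertion, take $t\in(1/\delta,\Dlin)$ if $\delta\Dlin>1$, and $t=1/\delta$ if $\delta\Dlin<1$. \qed

\subsection{Proof of Proposition~\ref*{prop:examples}}

\emph{(a).} At $z=z_i$, the rule minimizes $\sum_j(x_{ij}-x_{i_aj})^2$. Put $g=m_{\mathrm{in}}-m_{\mathrm{out}}$. By \eqref{eq:proto} and the identity $\sum_{j\in\Cc_c}x_{ij}=n_c\xi_{ic}$,
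\[
\frac1n\sum_j(x_{ij}-x_{i_aj})^2=(\text{a term independent of }a)-\frac{2g}K\xi_{ia}+O(\Delta^{-\alpha}).
\]
If $i\in\Cc_a$ receives the label $b$, then $g(\xi_{ib}-\xi_{ia})\ge-O(\Delta^{-\alpha})$. The map $\xi_{ic}\mapsto\kh_{ic}$ is increasing, $nL$-Lipschitz, and the same for all $c$. By the symmetry of the model,
\[
\Phi_a(\kh_i)-\Phi_b(\kh_i)=g(\kh_{ib}-\kh_{ia})\ge-o(\Delta).
\]
For $i\notin\Bc$, this implies \eqref{eq:llr}. The rest of App.~\ref{app:main} applies unchanged.

\smallskip\noindent\emph{(b).} If $\xi_c\le\bar m_{ac}-1$ for some $c$, then $\Ic_a(\xi)\ge\pi_c\kl(q_{ac}/e,q_{ac})=(1-2/e)\pi_cq_{ac}\ge\DCH$. So $\Omega_a(\DCH)$ lies in the region where $\xi_c>\bar m_{ac}-1$ for all $c$. There the Hessian of $\Ic_a$ is diagonal, with positive entries $\pi_ce^{\xi_c}(\xi_c-\bar m_{ac}+1)$. The two sets $\Omega_a(\DCH)$ are thus open and convex, and they are disjoint by \eqref{eq:meet}. A hyperplane separates them.

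\smallskip\noindent\emph{(c).} Let $t>\max_{a,c}\pi_cq_{ac}$. Since $\kl(x,y)\le y$ for $x\le y$, the set $\Omega_a(t)$ contains the $K$ rays $\{\bar m_a-se_c:s\ge0\}$. Their convex hull is the orthant $\bar m_a-[0,\infty)^K$, and any two such orthants meet. So $\Omega_1(t)$ and $\Omega_2(t)$ have finite subsets with intersecting convex hulls, and $t$ is not separable.

A Hadamard matrix is nonsingular and has entries $\pm1$, so $\Dlin\le e/K$. Any two of its rows differ in $K/2$ positions. Therefore
\[
f_{ab}(1/2)=\frac12\sum_c\pi_c(\sqrt{q_{ac}}-\sqrt{q_{bc}})^2=\frac14(e^{1/2}-e^{-1/2})^2>\frac14 . \tag*{\qed}
\]

\section{Architectural Realization: Proof of Proposition~\ref*{prop:gnn}}

Work on the event $\nu\le C\sqrt{\Delta\log\Delta}$.

\smallskip\noindent\emph{(a).} The linear map $\Theta\mapsto H\Theta$ is onto. So $Y=H\Theta$ is second-order stationary for $F$, and Lemma~\ref{lem:landscape}(a) applies.

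\smallskip\noindent\emph{(b).} Now $\varphi(t)=\lambda t/2$ and $\Lambda=\lambda I$. The derivations of \eqref{eq:grad}--\eqref{eq:conv}, \eqref{eq:master} and \eqref{eq:basic} remain valid at points whose rows have norm at most $R$. Also $\|N_\pm\|_{\op}\le\lambda+nL+\|P\|_{\op}+\nu\le\Delta^{1+o(1)}$.

Let $\Pi_H$ be the orthogonal projection onto the column space of $H$. By Weyl's inequality, the $(K+1)$-th singular value of $\At$ is at most $\nu$. Hence $\|(I-\Pi_H)P\|_{\op}\le2\nu$. The matrix $P$ has the same range as $\Pi$, and its nonzero singular values are $\Omega(\Delta)$. Therefore
\begin{equation}\label{eq:angle}
\|(I-\Pi_H)\Pi\|_{\op}\le\Delta^{-1/2+o(1)} .
\end{equation}
First-order stationarity in $\Theta$ means $\Pi_H\nabla\Fc(Z)=0$. It follows that $\ip{\nabla\Fc(Z)}{Z}=0$ and
\[
|\ip{\nabla\Fc(Z)}{QZ}|=|\ip{\nabla\Fc(Z)}{(I-\Pi_H)\Pi Z}|\le n\Delta^{1/2+o(1)} .
\]
By \eqref{eq:master}, $\lambda\|QZ\|_F^2\le d\nu^2/(2\mu)+n\Delta^{1/2+o(1)}$. So $\|QZ\|_F^2\le n\Delta^{1/2-\gamma+o(1)}$.

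Since $d>K$, there is a unit vector $u$ with $\Pi Uu=0$, and then $\|Uu\|\le\|QZ\|_F$. For a unit vector $w$ in the column space of $H$, the direction $wu^\top$ is available to the last layer. Second-order stationarity and \eqref{eq:hess} give
\[
w^\top N_+w\ge-2L\|QZ\|_F^2\ge-\Delta^{3/2-\gamma+o(1)} .
\]
By \eqref{eq:angle}, the same bound holds for unit vectors in the range of $\Pi$, because the added error is $\Delta^{1/2+o(1)}$ and $\gamma<1$. The argument for $N_-$ is identical.

The columns of $Z^\star$ lie in the range of $\Pi$, so \eqref{eq:conv} gives $\Fc(Z)-\Fc(Z^\star)\le n\Delta^{3/2-\gamma+o(1)}$. Inserting this in \eqref{eq:basic},
\[
\MSE\le\Delta^{1/2-\gamma+o(1)}+\Delta^{\gamma-1+o(1)} .
\]
The passage to classification is the prototype argument of \citet{chen2026}. Assign node $i$ to the vector $(m_{ac_j})_{j\in[n]}$ nearest to $(x_{ij})_{j\in[n]}=ZJz_i$. This is a linear probe in $z_i$. The $K$ vectors are at mutual distance $\Omega(\sqrt n)$, so each misclassified node contributes $\Omega(n)$ to $n^2\,\MSE$. Hence $\err_{\mathrm{lin}}(Z)\le C\,\MSE$. \qed

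\end{document}
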